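# Parallax-Limited Rendezvous: Asymptotically Sharp Bounds on Camera-Only Delivery to Interstellar Objects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural-Rendezvous bounds the delivery error at an interstellar object (ISO) in terms of a navigation accuracy that is supplied externally. We study how small this fixed-time, three-dimensional error can be when the spacecraft measures only the direction to the ISO, in white noise of intensity $\sigma$, while closing at speed $V$. For a Gaussian ephemeris error, no causal policy with control energy $E$ does better than a normal error of standard deviation $\frac34V^2\sigma/\sqrt E$, up to a remainder. The remainder is small when the encounter is fast, the prior is wide, and gravity gradients and the stand-off distance provide little parallax. The constant $3/4$ is approached in the field-free high-speed limit on long horizons, even if the ISO velocity is unknown. When only per-axis thrust is limited, we solve the dual control problem exactly in the field-free high-speed limit, for known ISO velocity and cross-track prior error of order $1/V$. For small noise and a prior error well within reach, the resulting optimal error is linear in $V^2\sigma$ for an impact and quartic for a flyby.

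## Nomenclature

| Symbol | Meaning |
|---|---|
| $a,\ \Delta,\ E$ | limits on per-axis acceleration, delta-V, and control energy |
| $D,\ D_\perp$ | along-track and cross-track prior standard deviations |
| $p,\ \rho$ | position relative to the ISO, and its desired terminal value |
| $T,\ \tau$ | encounter time, and time to go $T-t$ |
| $V,\ \sigma,\ \kappa$ | closing speed, angular noise intensity, and $\kappa=V^2\sigma$ |
| $\theta$ | unknown ISO ephemeris error |
| $\Psi(x)$ | probability that a standard normal variable lies in $[-x,x]$ |

## I. Introduction

An ISO is met at tens of kilometers per second, and the last hours of the approach must be flown autonomously. Tsukamoto et al. [1] designed Neural-Rendezvous for this phase. It combines a learned guidance policy, trained on minimum-energy trajectories, with min-norm tracking. Their bound on the expected delivery error decays exponentially to a floor set by the control gains and the residual navigation error.

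That navigation error is prescribed independently of the control, and the simulations of [1] use full-state measurements. The companion mission study [2] uses optical navigation. It reports preliminary evidence of strong sensitivity to along-track noise, and lists the integration of knowledge acquisition with control as future work.

A camera observing a point target learns range only from parallax, which depends on the trajectory. To find how far the guarantee of [1] can be improved with this sensor, one must optimize navigation, guidance, and control together.

### Outline of the Argument

At lateral offset $y$, an along-track error $\theta_1$ changes the bearing by about $\theta_1y/(V\tau)^2$. The information on $\theta_1$ is therefore about $\kappa^{-2}\int y^2\tau^{-4}d\tau$. For an impact, measure $y$ from the final line of approach. Then $y$ and its derivative vanish at the encounter, and its second derivative is the thrust acceleration. Rellich's inequality bounds the information by $\frac{16}{9}E/\kappa^2$.

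The policy chooses its final line of approach from the data, so the poorly observed direction is random. We handle this by bounding the posterior distribution separately for each measurement record.

### Contribution

1. **A bound for all policies.** Theorem 1 limits the delivery accuracy to $\frac34\kappa/\sqrt E$, up to a remainder controlled by explicit dimensionless ratios. It holds at finite speed, with the nonlinear measurement and any Lipschitz gravity field.
2. **Sharpness.** Theorem 2 approaches the constant $3/4$ in the field-free high-speed limit on long horizons.
3. **An exact dual control solution.** Theorem 3 finds the best success probability under per-axis thrust limits. It assumes the field-free high-speed limit, known ISO velocity, and $D_\perp\propto1/V$. One maneuver maximizes the range information at all times simultaneously.

The control energy minimized in [1] is thus also the resource that buys range information for an impact.

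### Remarks on Related Work

The need to maneuver in bearings-only tracking is classical [3]. The closest precedents are the trajectory modulation of Speyer et al. [4] and the dual control law of Hull et al. [5], which trades an information index against control effort. Later work optimizes Fisher information or observability measures, or modulates a given guidance law [6–8]. Shaviv and Oshman [9] and Mudrik and Oshman [10] shape trajectories for information while preserving the ability to reach the target. The maneuver in Theorem 3 follows that principle.

To our knowledge, earlier work contains neither a sharp delivery bound over all adaptive policies nor the optimal success probability for this problem.

For a fixed information schedule, Beneš [11] proved that full thrust against the predicted miss is optimal, and Ikeda and Watanabe [12] gave a comparison approach. We adapt these ideas to a schedule chosen by the policy. Comparing a nonlinear experiment with a Gaussian one is Le Cam's method [13].

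### Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the largest absolute coordinate, and $\Pi_p$ for the projection orthogonal to $p$. The letter $C$ denotes absolute constants that may change between lines.

## II. Technical Challenges in Camera-Only Encounters

In inertial axes $e_1,e_2,e_3$, the spacecraft position $r$ and the ISO position $o_\theta$ obey
$$\ddot r=g(r,t)+u,\qquad \ddot o_\theta=g(o_\theta,t),$$
where $g$ is continuous and $\gamma$-Lipschitz in position. Solar gravity outside radius $r_0$ is covered with $\gamma=2\mu_\odot/r_0^3$, by continuing it inward as the field of a uniform ball.

The initial spacecraft state is known. Let $r^0$ be the trajectory with $u=0$. The ISO orbit is specified by
$$o_\theta(T)=r^0(T)-\rho+\theta,\qquad \dot o_\theta(T)=\dot r^0(T)-Ve_1,$$
where $\theta\sim\mathcal N(0,\Sigma)$ and $\Sigma=\operatorname{diag}(D^2,D_\perp^2,D_\perp^2)$. We assume $\rho\perp e_1$, so that $T$ is the nominal time of closest approach, and $\|\rho\|\le VT$.

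The relative position is $p=p_\theta=r-o_\theta$. The camera provides
$$dY=h(p)\,dt+\sigma\,dW,\qquad h(p)=p/\|p\|,\quad h(0)=0,\tag{1}$$
where $W$ is a standard three-dimensional Wiener process independent of $\theta$.

A *policy* is any progressively measurable functional $u$ of $Y$ and an independent random seed that satisfies, for every record,
$$\|u\|_\infty\le a,\qquad \int_0^T\|u\|\,dt\le\Delta,\qquad \int_0^T\|u\|^2dt\le E.\tag{2}$$
Since $h$ is bounded, Girsanov's theorem defines the closed-loop law. If no energy limit is imposed, we may take $E=\sqrt3\,a\Delta$. Neural-Rendezvous, with any network, gains, and filter for (1), is a policy whenever its commands obey (2).

**Problem.** Given a tolerance $d>0$, how large can a policy make the probability that $p(T)$ lies within $d$ of $\rho$?

**Remark 1.** As in [1], the error is measured at a fixed time and includes the along-track component. Our bounds do not concern miss distance with free arrival time, or spacecraft with a range sensor. In particular, they do not contradict the simulations of [1].

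## III. Tools for Bounding Range Information

We first record two standard facts about observations $dY=f_t\,dt+\sigma\,dW$ on a finite interval. The drift is a causal functional of $Y$ that depends on a random parameter $\vartheta$ and is bounded for each value of it.

**Lemma 1** (see [14, Chs. 7, 11, 12]).

(a) Suppose two drifts satisfy $\|f-\tilde f\|_{L^2}\le\sigma k(\vartheta)$ for every record. Then the two joint laws of $(\vartheta,Y)$ differ in total variation by at most $\mathbb E\min\{1,k(\vartheta)\}$.

(b) Suppose $\vartheta\sim\mathcal N(0,J_0^{-1})$ and $f_t=b_t+A_t\vartheta$, where $b$ and $A$ are bounded causal functionals of $Y$. Then the posterior at time $t$ is Gaussian with precision matrix
$$J_t=J_0+\sigma^{-2}\int_0^tA_s^\top A_s\,ds.$$
Its mean is a continuous martingale with quadratic variation $J_0^{-1}-J_t^{-1}$. If the drift has this form only until a stopping time $\zeta$ of $Y$, the posterior formula holds on $\{\zeta\ge t\}$.

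Part (a) combines Girsanov's formula with Pinsker's inequality. Part (b) follows from Bayes' formula and the innovation equation.

**Lemma 2** (Rellich's inequality). If $q:[0,T]\to\mathbb R^3$ has $q(0)=q'(0)=0$ and $q''\in L^2$, then $\|q/\tau^2\|_{L^2}\le\frac43\|q''\|_{L^2}$.

*Proof.* Write $q(\tau)/\tau^2=\int_0^1(1-\lambda)q''(\lambda\tau)\,d\lambda$. Minkowski's inequality gives the constant $\int_0^1(1-\lambda)\lambda^{-1/2}d\lambda=4/3$. ∎

**Lemma 3.** For $p\ne0$ and every $\delta$,
$$\Big\|h(p-\delta)-h(p)+\frac{\Pi_p\delta}{\|p\|}\Big\|\le\frac{3\|\delta\|^2}{\|p\|^2}.$$

*Proof.* See Appendix. ∎

## IV. Delivery Error Limit for Every Policy

For a tolerance $d>0$, define
$$\ell=\frac{3\kappa}{4\sqrt E},$$
$$\varepsilon=\max\left\{\frac\Delta V,\ \frac{\sqrt{ad}}V,\ \frac dD,\ \frac{d\Delta}{VD_\perp},\ \gamma T^2,\ \frac{\gamma VT^{3/2}d}{\kappa},\ \frac{(\|\rho\|+d)\,a^{3/4}d^{1/4}}{\kappa}\right\}.\tag{3}$$
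The first two ratios are small for a fast encounter, the next two for a wide prior, and the next two for a weak gravity gradient. The last is small when the parallax from passing beside the ISO arrives too late to act on.

**Theorem 1.** There is an absolute constant $C$ such that every policy satisfies
$$\mathbb P\big[\|p(T)-\rho\|\le d\big]\le\Psi(d/\ell)+C\varepsilon^{1/4}.\tag{4}$$

*Proof.* We discard late measurements, bound the information along the terminal velocity, linearize the measurement, and bound the resulting posterior. We may assume that $\varepsilon$ is below a small absolute constant. Put
$$K=\varepsilon^{-1/4},\qquad \tau_c=\sqrt{d/(aK)},\qquad t_c=\max\{T-\tau_c,0\},\qquad B=3K^{3/2}d.$$

**Step 1: Localize the problem.** Write $\theta=\mu+\delta$, where $\mu$ and $\delta$ are independent centered Gaussians and $\delta$ has precision
$$J_0=\Sigma^{-1}+(Kd)^{-2}\mathrm I.$$
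This is possible because $J_0^{-1}\preceq\Sigma$, and it gives $\mathbb E\|\delta\|^2\le3K^2d^2$. Condition on $\mu$ and on the seed. All bounds below are uniform in both.

Modify the policy by turning off the thrust after $t_c$. This moves $r(T)$ by at most
$$\frac{\sqrt3\,a\tau_c^2/2}{1-\gamma T^2/2}\le \frac dK.$$
Let $\bar p=p_\mu$ for the modified policy. Its whole path is determined by $Y|_{[0,t_c]}$. It suffices to bound the probability of
$$\mathcal S=\{\|\bar p(T)-\rho-\delta\|\le d'\},\qquad d'=(1+1/K)d.$$

Let $\mathcal G=\{\|\bar p(T)-\rho\|\le B\}$, an event determined by the record. On $\mathcal S\setminus\mathcal G$ we have $\|\delta\|>K^{3/2}d$, so Markov's inequality gives
$$\mathbb P[\mathcal S\setminus\mathcal G]\le3/K.\tag{5}$$
If $t_c=0$, there are no data, and Step 4 applies directly with $I=0$. We therefore assume $\tau_c<T$.

**Step 2: Bound the information on $\mathcal G$.** Let $v=\dot{\bar p}(T)$ and $e=v/\|v\|$. The dynamics give
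$$\sup\|\dot r-\dot r^0\|\le\Delta+\tfrac12\gamma T^2\sup\|\dot r-\dot r^0\|.$$
Hence $\|v-Ve_1\|\le2\Delta$ and $\|\Pi_{e_1}e\|\le4\Delta/V$.

Define $q$ by
$$\bar p(T-\tau)=\bar p(T)-\tau v+q(\tau).\tag{6}$$
Then $q(0)=q'(0)=0$ and $\|q''\|\le\|u\|+\gamma\|\bar p\|$, so
$$\|q(\tau)\|\le\Delta\tau+\tfrac12\gamma\tau^2\sup\|\bar p\|.$$
By (3), $B\le3K^{-2}V\tau_c$. On $\mathcal G$, substitution in (6) gives $\sup\|\bar p\|\le3VT$, and then $\|q(\tau)\|\le3\varepsilon V\tau$. Since $\rho\perp e_1$, the first coordinate of (6) gives
$$\|\bar p(T-\tau)\|\ge(1-5\varepsilon-3K^{-2})V\tau\ge(1-1/K)V\tau\qquad(\tau\ge\tau_c).\tag{7}$$

The information in direction $e$ is
$$I=\frac1{\sigma^2}\int_0^{t_c}\frac{\|\Pi_{\bar p}e\|^2}{\|\bar p\|^2}dt=\frac1{\sigma^2}\int_0^{t_c}\frac{\|e\times\bar p\|^2}{\|\bar p\|^4}dt.$$
The cross product removes the term $\tau v$ from (6). By (7) and Lemma 2,
$$\sqrt I\le\frac{(1-1/K)^{-2}}{\kappa}\left[\frac{\|\rho\|+B}{\tau_c^{3/2}}+\frac43\Big(\sqrt E+3\gamma VT^{3/2}\Big)\right].$$
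Also, $d(\|\rho\|+B)/(\kappa\tau_c^{3/2})\le3K^{9/4}\varepsilon\le3/K$. Thus, on $\mathcal G$,
$$d\sqrt I\le(1+C/K)\,d/\ell+C/K.\tag{8}$$

**Step 3: Linearize the measurement.** Let $\zeta$ be the smaller of $t_c$ and the first time at which $\|\bar p\|\le V\tau/2$. By (7), $\zeta=t_c$ on $\mathcal G$. Define a comparison law $\tilde{\mathbb P}$ by keeping the same policy and replacing the drift in (1), for $t<\zeta$, with
$$h(\bar p)-\Pi_{\bar p}\delta/\|\bar p\|.$$

The true drift is $h(\bar p-\delta_t)$, where $\delta_t=o_\theta(t)-o_\mu(t)$. We have $\delta_T=\delta$, $\dot\delta_T=0$, and $\|\ddot\delta_t\|\le\gamma\|\delta_t\|$. It follows that $\|\delta_t\|\le2\|\delta\|$ and $\|\delta_t-\delta\|\le\gamma\tau^2\|\delta\|$. By Lemma 3, the two drifts differ on $[0,t_c]$ by at most
$$\frac{48\|\delta\|^2}{V^2\tau^2}+\frac{2\gamma\tau\|\delta\|}{V}.$$
Lemma 1(a) bounds the total variation between the two laws of $(\delta,Y|_{[0,t_c]})$ by
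$$\frac{CK^2d^2}{\kappa\tau_c^{3/2}}+\frac{C\gamma VT^{3/2}Kd}{\kappa}\le C(K^{11/4}+K)\varepsilon\le\frac CK.\tag{9}$$

**Step 4: Bound the posterior.** Under $\tilde{\mathbb P}$, condition on a record in $\mathcal G$. This fixes $e$ and $\bar p(T)$. By Lemma 1(b), $\delta$ is Gaussian with a precision $J$ satisfying $e^\top Je=e^\top J_0e+I$.

Condition further on $\Pi_e\delta$. Then $e^\top\delta$ is normal with variance $1/(e^\top Je)$, and $\mathcal S$ confines it to an interval of length at most $2d'$. Therefore
$$\tilde{\mathbb P}\big[\mathcal S\,\big|\,Y|_{[0,t_c]}\big]\le\Psi\big(d'\sqrt{e^\top Je}\,\big)\quad\text{on }\mathcal G.$$
The prior contributes
$$d\sqrt{e^\top J_0e}\le\frac dD+\frac{4d\Delta}{VD_\perp}+\frac1K\le\frac CK.$$
The function $\Psi$ is concave on $[0,\infty)$, and $(1+x)\Psi'(x)$ is bounded. So (8) yields $\tilde{\mathbb P}[\mathcal S\cap\mathcal G]\le\Psi(d/\ell)+C/K$. Adding (5) and (9) proves (4). ∎

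The guarantee in [1] is an expectation bound that allows an exceptional event. Theorem 1 limits guarantees of that form too.

**Corollary 1.** For every policy, event $\mathcal A$, and $d>0$,
$$\mathbb E\big[\|p(T)-\rho\|\,\mathbf 1_{\mathcal A}\big]\ge\int_0^d\big(1-\Psi(s/\ell)\big)ds-d\big(C\varepsilon^{1/4}+\mathbb P[\mathcal A^c]\big).$$
The integral is asymptotic to $\sqrt{2/\pi}\,\ell$ as $d/\ell\to\infty$.

*Proof.* The quantity $\varepsilon$ is nondecreasing in $d$. Apply (4) at each tolerance $s\le d$ and integrate the tail probability. ∎

**Example 1.** The spacecraft of [1] has $a\approx0.02$ m/s² and $\Delta=0.6$ km/s. Consider an impact at $V=60$ km/s with the illustrative value $\sigma=10^{-5}$ rad·s$^{1/2}$. Then $E=\sqrt3\,a\Delta$ gives $\ell\approx6$ km. This indicates the scale only, since we have not evaluated $C$.

## V. Energy-Optimal Probing

From now on $g=0$. The *high-speed limit* means $V\to\infty$ with $\sigma=\kappa/V^2$ and $\kappa$ fixed. In this section we also allow an unknown ISO velocity error, so that
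$$p(t)=\rho-V\tau e_1+\xi(t)-\theta-\nu\tau,\qquad\ddot\xi=u,\quad\xi(0)=\dot\xi(0)=0.$$

**Theorem 2.** Fix $\rho$ and positive numbers $\kappa,E,a,R,R',\alpha$. For every sufficiently large $T$, there are policies, indexed by $V$, that obey (2) with $\Delta=\sqrt{ET}$ and achieve
$$\|p(T)-\rho\|\le|G|+X_V.$$
Here $G$ is centered normal with standard deviation at most $(1+\alpha)\ell$. In the high-speed limit, $\mathbb EX_V^2=O(V^{-2})$ uniformly over $\|\theta\|\le R$ and $\|\nu\|\le R'$.

*Proof.* We fly a fixed lateral probe, estimate $\theta$, and make one correction.

**Step 1: Choose the probe.** For large $L$, let $\chi$ be a smooth function that equals $1$ on $[-L-1,-1]$ and vanishes outside $[-L-2,0]$. The shapes of its two ramps do not depend on $L$. Set
$$y(\tau)=A\tau^{3/2}\chi(\log(\tau/T)),\qquad\tau_1=Te^{-L-2}.$$
Since $y''=A\tau^{-1/2}(\frac34\chi+2\chi'+\chi'')$, we have
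$$\int(y'')^2d\tau=A^2\big(\tfrac9{16}L+O(1)\big).$$
Choose $A$ to make this equal to $(1-1/L)E$. The choice does not depend on $T$.

Apply $u=y''(\tau)e_2$ for $\tau\in[\tau_1,T]$. Then $\xi=y(\tau)e_2$, and $\xi=\dot\xi=0$ at $\tau=\tau_1$. For fixed $L$, the acceleration is $O(T^{-1/2})$.

**Step 2: Estimate the error.** For fixed $L$ and $T$, and $i=2,3$, we have uniformly on $[\tau_1,T]$
$$h_i(p)=\frac{p_i}{V\tau}-\frac{p_i(\theta_1+\nu_1\tau)}{V^2\tau^2}+O(V^{-3}).\tag{10}$$
Because $p_2-y$ is affine in $\tau$,
$$V^2h_2(p)-Vy/\tau=-\theta_1y/\tau^2+n(\tau)+O(V^{-1}),$$
where $n$ lies in $\mathcal H=\operatorname{span}\{1,\tau^{-1},\tau^{-2},y/\tau\}$.

Let $\psi$ be the component of $y/\tau^2$ orthogonal to $\mathcal H$ in $L^2[\tau_1,T]$. Step 3 shows that $\psi\neq0$. Define
$$\hat\theta_1=-\|\psi\|_{L^2}^{-2}\int_0^{T-\tau_1}\psi(\tau)\big(V^2dY_2-Vy\,dt/\tau\big).$$
The term $n$ cancels exactly. Hence $\hat\theta_1=\theta_1+G+O(V^{-1})$, where $G\sim\mathcal N(0,\kappa^2/\|\psi\|_{L^2}^2)$.

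After the known probe is subtracted, (10) shows that $V\,dY_i$ has drift $(\rho_i-\theta_i)/\tau-\nu_i+O(V^{-1})$ and noise intensity $\kappa/V$. Least squares on $\{1/\tau,1\}$ therefore estimates $\theta_2$ and $\theta_3$ with mean-square error $O(V^{-2})$.

**Step 3: Compute the variance.** Restrict to the interval where $\chi=1$, and change to the variable $x=\log(\tau/T)+L+1\in[0,L]$. Multiplication by $\tau^{1/2}$ preserves $L^2$ norms under this change. It sends $y/\tau^2$ to the constant $A$, and $\mathcal H$ to the span of
$$e^{-x/2},\quad e^{-3x/2},\quad e^{-(L-x)/2},\quad e^{-(L-x)}.$$
As $L\to\infty$, the Gram matrix of these functions converges to a nonsingular block-diagonal matrix. Their inner products with $1$ are at most $2$. The projection of $1$ onto their span therefore has bounded norm, and
$$\|\psi\|_{L^2}^2\ge A^2(L-O(1))=\tfrac{16}9E\,\big(1-O(1/L)\big).$$
Fix $L$ large enough that $G$ has standard deviation at most $(1+\alpha)\ell$.

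**Step 4: Correct the trajectory.** Project $\hat\theta$ onto the ball of radius $R$, which cannot increase its error. For $\tau<\tau_1$, apply $u=3\tau\hat\theta/\tau_1^3$. Then $p(T)-\rho=\hat\theta-\theta$.

The correction uses acceleration at most $3R/\tau_1^2$ and energy at most $3R^2/\tau_1^3$. For large $T$, both phases respect the acceleration limit, and this energy is below $E/L$. The delta-V limit follows from the Cauchy–Schwarz inequality. ∎

**Remark 2.** The term $\Psi(d/\ell)$ in (4) cannot be reduced at any value of $d/\ell$. To see this, fix $\kappa,E,d,\rho$. Take $a$ and $\alpha$ small, $D=D_\perp$ large, and $R\gg D$. Choose $T$ by Theorem 2, and then take $V$ large. This makes $\varepsilon$ arbitrarily small and the success probability arbitrarily close to $\Psi(d/\ell)$.

## VI. Exact Dual Control under Thrust Limits

We return to $\nu=0$, fix the horizon, and keep only the constraint $\|u\|_\infty\le a$. We scale the cross-track prior as $D_\perp=M/V$ with $M$ fixed. This models an uncertainty ellipsoid elongated along the track, as in [1].

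### A. Information as a Function of the Predicted Miss

For a bounded function $z$ on $(0,\infty)$, define
$$\phi_z(s)=\int_s^\infty\frac{z(x)}{x^2}dx,\qquad \mathcal I_\tau[z]=\min_{c\in\mathbb R}\left\{\frac{c^2}{M^2}+\frac1{\kappa^2}\int_\tau^T\frac{(\phi_z(s)-c)^2}{s^2}ds\right\}.$$
This will be the range information from one cross-track axis whose zero-effort miss, at time to go $s$, is $z(s)$.

**Lemma 4.** The map $z\mapsto\sqrt{\mathcal I_\tau[z]}$ is a seminorm, and $\mathcal I_\tau[z]$ is nonincreasing in $\tau$. If $|z|\le\bar z$ on $[\tau,\infty)$, then $\mathcal I_\tau[z]\le\mathcal I_\tau[\bar z]$.

*Proof.* Let $\pi$ be the measure with density $\kappa^{-2}s^{-2}$ on $[\tau,T]$ and an atom $M^{-2}$ at $\infty$, where $\phi_z(\infty)=0$. With $|\pi|$ its total mass,
$$\mathcal I_\tau[z]=\min_c\int(\phi_z-c)^2d\pi=\frac1{2|\pi|}\iint\big(\phi_z(s)-\phi_z(s')\big)^2\pi(ds)\,\pi(ds').$$
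The first expression gives the first two claims. The second gives the last, since every increment of $\phi_z$ on $[\tau,\infty]$ is at most that of $\phi_{\bar z}$ in absolute value. ∎

The largest change in predicted miss that can be built up, and still be reduced to $d$ by the encounter, is
$$w_d(s)=\min\{a(T^2-s^2)/2,\ d+as^2/2\}\qquad(s\le T).$$
Set $w_d=0$ for $s>T$. Let $\beta$ be a standard Brownian motion with running maximum $\beta^*$, and define
$$\frac1{P_d(\tau)}=\frac1{D^2}+\sum_{i=2,3}\mathcal I_\tau\big[|\rho_i|+w_d\big],\qquad S_d=\sup_{0<\tau\le T}\Big\{\beta^*(P_d(\tau))-\frac{a\tau^2}2\Big\}.\tag{11}$$

**Lemma 5.** Restricting the supremum in (11) to $\tau\ge\tau_0$ changes it by at most $a\tau_0^2/2$. Moreover, $S_{d'}\to S_d$ almost surely as $d'\to d$, and $S_d$ has no atom in $(0,\infty)$.

*Proof.* See Appendix. ∎

### B. Optimal Policy and Success Probability

**Theorem 3.** Fix $\rho$ and positive $a,T,\kappa,D,M,d$. In the high-speed limit of this section's model,
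$$\sup_{\text{policies}}\mathbb P\big[\|p(T)-\rho\|_\infty\le d\big]\longrightarrow\mathbb P[S_d\le d].$$

The value is approached by the following policy, with small margins added in the proof:

- On each cross-track axis, apply full thrust in the direction of $\rho_i$, taking either direction if $\rho_i=0$. Reverse the thrust once $\tau^2\le T^2/2-d/a$.
- On the along-track axis, apply full thrust against the estimated zero-effort miss.

For a precise impact, the spacecraft thus steers away from the collision course for about the first 29% of the approach.

*Proof.* We pass to a linear experiment, derive a pathwise identity for the miss, and use it in both directions. Fix small $\tau_0>0$ and $\alpha\in(0,d)$, and put $t_0=T-\tau_0$. We condition on any random seed.

**Step 1: Pass to a linear experiment.** Write $\theta=(\theta_1,\eta/V)$, so that $\eta\sim\mathcal N(0,M^2\mathrm I_2)$. Let $\bar p=p_0$, and let $y\in\mathbb R^2$ be its cross-track part. The displacement $\xi$ is bounded uniformly over policies.

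Take $\tau\ge\tau_0$, bounded $(\theta_1,\eta)$, and any point $x$ on the segment from $\bar p$ to $\bar p-\theta$. Then $\|x\|=V\tau+O(1)$ and $h(x)=(-1,y/(V\tau))+O(V^{-2})$. Hence
$$\Pi_x\theta=V^{-1}(0,\ \eta+\theta_1y/\tau)+O(V^{-2}).$$
The derivative of $h$ at $x$ is $\Pi_x/\|x\|$. Integrating along the segment gives
$$h(p)=h(\bar p)-\frac1{V^2}\Big(0,\ \frac\eta\tau+\frac{\theta_1y}{\tau^2}\Big)+O(V^{-3}).\tag{12}$$
By Lemma 1(a) and dominated convergence, dropping the remainder changes the law of $(\theta,Y|_{[0,t_0]})$ by $o(1)$ in total variation, uniformly over policies. We use this linear model for all events determined by these variables.

Define the nominal zero-effort miss
$$z(s)=\rho+\int_0^{T-s}(T-t)u(t)\,dt,$$
with $z(s)=\rho$ for $s>T$. Then $p(T)=z(0)-\theta$. For $i=2,3$ we have $y_i(T-s)/s=\phi_{z_i}(s)$, since both sides have derivative $-z_i/s^2$ and equal $\rho_i/T$ at $s=T$.

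Let $m_t$ and $Q_t$ be the posterior mean and variance of $\theta_1$. Apply Lemma 1(b), and eliminate $\eta$ by a Schur complement. This gives
$$\frac1{Q_{T-\tau}}=\frac1{D^2}+\sum_{i=2,3}\mathcal I_\tau[z_i],\qquad\langle m\rangle_t=D^2-Q_t.\tag{13}$$

**Step 2: Express the along-track miss.** Put $Z_t=m_t-z_1(T-t)$ for $t\le t_0$. Append an artificial time interval of unit length on which $z_1$ is frozen and $u_1=0$. On it, continue $m$ by an independent Brownian motion multiplied by $\sqrt{Q_{t_0}}$, and let $Q$ decrease linearly to zero.

Denote final values by a subscript $*$. Since the posterior is Gaussian, $Z_*$ has the same joint law with the record as $\theta_1-z_1(\tau_0)$.

The martingale $N=\int\operatorname{sgn}(Z)\,dm$, with $\operatorname{sgn}0=-1$, has quadratic variation $D^2-Q_t$. By the Dambis–Dubins–Schwarz theorem [15, Ch. V], it is a Brownian motion run on this clock. Reversing that motion on the fixed interval $[0,D^2]$ gives a standard Brownian motion $\beta$ with $N_*-N_t=\beta(Q_t)$.

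Tanaka's formula [15, Ch. VI] now gives, for all $t$ simultaneously,
$$|Z_*|=|Z_t|+\beta(Q_t)-\int_{\min\{t,t_0\}}^{t_0}\operatorname{sgn}(Z_s)(T-s)u_1(s)\,ds+\Lambda_*-\Lambda_t.\tag{14}$$
The local time $\Lambda$ is nondecreasing and is constant on intervals where $Z\ne0$.

**Step 3: Bound every policy.** We have $\|\eta\|/V\le\alpha$ with probability tending to one. When this holds, success and the thrust limit imply
$$|z_1(\tau_0)-\theta_1|\le d+\frac{a\tau_0^2}2,\qquad |z_i(s)|\le|\rho_i|+w_{d+\alpha}(s)\quad(s\ge\tau_0,\ i=2,3).\tag{15}$$
This event is determined by $(\theta,Y|_{[0,t_0]})$. By Lemma 4 and (13), its second condition implies $Q_{T-\tau}\ge P_{d+\alpha}(\tau)$ for every $\tau\in[\tau_0,T]$.

For such a $\tau$ and any $v\in[0,P_{d+\alpha}(\tau)]$, continuity provides a time $t\ge T-\tau$ with $Q_t=v$. Then (14) gives $|Z_*|\ge\beta(v)-a\tau^2/2$. Taking suprema and using Lemma 5,
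$$|Z_*|\ge S_{d+\alpha}-a\tau_0^2/2.$$
Together with the first condition in (15), this bounds every policy's success probability by
$$\mathbb P[S_{d+\alpha}\le d+a\tau_0^2]+o(1).\tag{16}$$

**Step 4: Attain the bound.** Use the stated cross-track maneuver with $d-\alpha$ in place of $d$. It produces $|z_i|=|\rho_i|+w_{d-\alpha}$, so $Q_{T-\tau}=P_{d-\alpha}(\tau)$. Each final cross-track error is at most $d-\alpha+\|\eta\|/V$.

Until $t_0$, set
$$u_1=a\max\{-1,\min\{1,Z_t/\alpha\}\},$$
and afterwards set $u_1=0$. Compute $m$ with the Kalman–Bucy filter of the linear model. Its gains are deterministic and continuously differentiable. For large $V$, integration by parts turns the closed loop into a Lipschitz ordinary differential equation for each continuous record. This defines a policy for the true measurement as well.

Let $t'$ be the last time in the extended interval at which $|Z|\le\alpha$. It exists because $Z_0=0$. Put $\tau'=\max\{T-t',\tau_0\}$. After $t'$, the local time is constant and the thrust is saturated until $t_0$. Since $Q_{t'}\le P_{d-\alpha}(\tau')$, (14) gives
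$$|Z_*|\le\alpha+\beta(Q_{t'})-\frac a2(\tau'^2-\tau_0^2)\le S_{d-\alpha}+\alpha+\frac{a\tau_0^2}2.$$
The success probability is therefore at least
$$\mathbb P[S_{d-\alpha}\le d-\alpha-a\tau_0^2/2]-o(1).\tag{17}$$
Let $V\to\infty$ and then $\alpha,\tau_0\to0$. By Lemma 5, (16) and (17) both tend to $\mathbb P[S_d\le d]$. ∎

### C. Impact and Flyby Laws

The formula simplifies when the prior error is well within reach but far above the attainable accuracy. Put
$$j=\frac{13\sqrt2}6-\frac73-\frac{\ln2}{\sqrt2}\approx0.2407.$$

**Corollary 2.** Fix $a,T,M,\rho$, and let $D\to0$ and $\kappa/D\to0$ in (11). The following limits hold in distribution.

(a) If $\rho=0$ and $d=O(\ell_0)$, then
$$\frac{S_d}{\ell_0}\Rightarrow|\mathcal N(0,1)|,\qquad \ell_0=\frac{\kappa}{a\sqrt{2jT}}\approx1.44\,\frac{V^2\sigma}{a\sqrt T}.$$

(b) If $\rho\ne0$ and $d=O(\ell_\rho)$, then
$$\frac{S_d}{\ell_\rho}\Rightarrow\sup_{s\ge0}\Big\{\beta(s^3)-\frac{s^2}2\Big\},\qquad\ell_\rho=\frac{144\,\kappa^4}{a^3\|\rho\|^4}.$$

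*Proof.* See Appendix. ∎

Part (b) shows that the stand-off term in (3) has the correct powers: it is of order one exactly when $d$ is of order $\ell_\rho$.

**Remark 3.** Probing can improve accuracy by an unbounded factor. Take $\rho=0$, and suppose that a family of policies has cross-track displacement tending to zero in probability as $V\to\infty$, uniformly on each interval $[0,T-\tau_0]$. By (13), $Q_{t_0}\to D^2$ in probability. The Gaussian posterior then bounds the limiting success probability by $\Psi((d+a\tau_0^2/2)/D)$ for every $\tau_0$, and hence by $\Psi(d/D)$. Staying on the nominal collision course leaves an error of order $D$, while probing achieves order $\ell_0$.

## VII. Conclusion

With camera-only navigation, the delivery error considered in [1] has a floor that no choice of network, filter, or gains can remove. When the ratios in (3) are small, its scale is $\frac34V^2\sigma/\sqrt E$, and the constant is best possible. In the field-free high-speed model with known ISO velocity and per-axis thrust limits, a one-switch lateral probe and bang-bang along-track feedback are jointly optimal. We have not determined the sharp constant under a delta-V limit, or the exact thrust-limited policy for unknown ISO velocity.

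## Appendix

*Proof of Lemma 3.* By scaling, take $\|p\|=1$. The case $\delta=p$ is immediate. Otherwise write $p-\delta=\lambda(p\cos\varphi+n\sin\varphi)$, where $\lambda>0$, $\varphi\in[0,\pi]$, and $n$ is a unit vector orthogonal to $p$. The vector to be bounded is
$$(\cos\varphi-1)p+(1-\lambda)\sin\varphi\;n.$$
Both $|1-\lambda|$ and $\sin\varphi$ are at most $\|\delta\|$. If $\varphi\le\pi/2$, then $1-\cos\varphi\le\sin^2\varphi\le\|\delta\|^2$. Otherwise $\|\delta\|\ge1$, so $1-\cos\varphi\le2\|\delta\|^2$. ∎

*Proof of Lemma 5.* The first claim holds because $P_d$ and $\beta^*$ are nondecreasing.

Since $|w_{d'}-w_d|\le|d'-d|$, Lemma 4 shows that the corresponding values of $\sqrt{\mathcal I_\tau}$ differ by at most $|d'-d|\sqrt{\mathcal I_\tau[1]}$. Thus $P_{d'}\to P_d$ uniformly on each interval $[\tau_0,T]$. With the first claim, this gives $S_{d'}\to S_d$.

Finally, $S_d$ is a convex function of the path $\beta$, and Gaussian measures are log-concave [16]. So $x\mapsto\mathbb P[S_d\le x]$ is log-concave. It is positive for $x>0$ because $S_d\le\beta^*(D^2)$. It is therefore continuous on $(0,\infty)$. ∎

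*Proof of Corollary 2.* Substituting $x=1/s$, and choosing $c=1/(2\tau)$ for the upper bound, gives
$$\frac{(1/\tau-1/T)^3}{12\kappa^2}\le\mathcal I_\tau[1]\le\frac1{12\kappa^2\tau^3}+\frac1{4M^2\tau^2}.\tag{18}$$

Let $F(s)=\int_0^sw_0(x)x^{-2}dx$. This equals $as/2$ for $s\le T/\sqrt2$, and $aT[\sqrt2-\frac12(s/T+T/s)]$ for $T/\sqrt2\le s\le T$. Direct integration gives $\int_0^TF^2s^{-2}ds=ja^2T$.

We have $\phi_{w_0}=F(T)-F$ on $(0,T]$. Dropping the prior term for a lower bound, and choosing $c=F(T)$ for an upper bound, yields
$$\int_\tau^T\frac{F^2}{s^2}ds-\frac{\big(\int_\tau^TFs^{-2}ds\big)^2}{1/\tau-1/T}\le\kappa^2\mathcal I_\tau[w_0]\le ja^2T+\frac{\kappa^2F(T)^2}{M^2}.\tag{19}$$
Since $0\le F\le as/2$, the subtracted term is $O(\tau\log^2(T/\tau))$ as $\tau\to0$. Hence $\kappa^2\mathcal I_\tau[w_0]\to ja^2T$ as $\tau,\kappa\to0$. Lemma 4 also gives
$$\max\Big\{|\rho_i|\sqrt{\mathcal I_\tau[1]},\sqrt{\mathcal I_\tau[w_0]}\Big\}\le\sqrt{\mathcal I_\tau[|\rho_i|+w_d]}\le(|\rho_i|+d)\sqrt{\mathcal I_\tau[1]}+\sqrt{\mathcal I_\tau[w_0]}.\tag{20}$$

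Let $l$ be $\ell_0$ or $\ell_\rho$ as appropriate. Put $\tau=s\sqrt{l/a}$ and $U(s)=P_d(\tau)/l^2$. Note that $D^{-2}=o(\kappa^{-2})$.

In case (a), fix $s>0$. Then $\tau$ has order $\kappa^{1/2}$ and $d=O(\kappa)$, so (18) gives $\kappa^2d^2\mathcal I_\tau[1]\to0$. By (19) and (20), $U(s)\to1$. The left side of (19) is a positive constant at $\tau=T/2$, because $F$ is not constant on $[T/2,T]$. So $U$ is uniformly bounded on the range $\tau\le T/2$.

In case (b), $\tau=12\kappa^2s/(a^2\|\rho\|^2)$. The term $\|\rho\|^2\mathcal I_\tau[1]$ has order $\kappa^{-8}$ and dominates all others. By (18) and (20), $U(s)\to s^3$, and $U(s)\le8s^3$ on the range $\tau\le T/2$.

In both cases, the range $\tau>T/2$ contributes at most $\beta^*(D^2)-aT^2/8$ to (11). This is negative with probability tending to one, whereas the supremum over the remaining range is nonnegative. By Brownian scaling, that supremum divided by $l$ has the law of
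$$\sup_s\{\beta^*(U(s))-s^2/2\}.$$

The functions $U$ are monotone, so they converge locally uniformly on $(0,\infty)$. Small $s$ are controlled as in Lemma 5. Large $s$ are controlled because $U(s)=O(1+s^3)$ and $\beta^*(v)=o(v^{2/3})$ almost surely as $v\to\infty$.

The supremum therefore converges to $\beta^*(1)$ in case (a), which has the law of $|\mathcal N(0,1)|$. In case (b) it converges to $\sup_s\{\beta^*(s^3)-s^2/2\}=\sup_s\{\beta(s^3)-s^2/2\}$. ∎

## References

[1] Tsukamoto, H., Chung, S.-J., Nakka, Y. K., Donitz, B., Mages, D., and Ingham, M., "Neural-Rendezvous: Provably Robust Guidance and Control to Encounter Interstellar Objects," arXiv:2208.04883.

[2] Donitz, B. P. S., et al., "Interstellar Object Accessibility and Mission Design," arXiv:2210.14980.

[3] Nardone, S. C., and Aidala, V. J., "Observability Criteria for Bearings-Only Target Motion Analysis," *IEEE Trans. Aerosp. Electron. Syst.*, Vol. 17, 1981.

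[4] Speyer, J. L., Hull, D. G., Tseng, C. Y., and Larson, S. W., "Estimation Enhancement by Trajectory Modulation for Homing Missiles," *J. Guid. Control Dyn.*, Vol. 7, 1984.

[5] Hull, D. G., Speyer, J. L., and Burris, D. B., "Linear-Quadratic Guidance Law for Dual Control of Homing Missiles," *J. Guid. Control Dyn.*, Vol. 13, 1990.

[6] Oshman, Y., and Davidson, P., "Optimization of Observer Trajectories for Bearings-Only Target Localization," *IEEE Trans. Aerosp. Electron. Syst.*, Vol. 35, 1999.

[7] Kim, T.-H., Lee, C.-H., and Tahk, M.-J., "Time-to-Go Polynomial Guidance with Trajectory Modulation for Observability Enhancement," *IEEE Trans. Aerosp. Electron. Syst.*, Vol. 49, 2013.

[8] Grzymisch, J., and Fichter, W., "Analytic Optimal Observability Maneuvers for In-Orbit Bearings-Only Rendezvous," *J. Guid. Control Dyn.*, Vol. 37, 2014.

[9] Shaviv, I. G., and Oshman, Y., "Estimation-Guided Guidance and Its Implementation via Sequential Monte Carlo Computation," *J. Guid. Control Dyn.*, Vol. 40, 2017.

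[10] Mudrik, L., and Oshman, Y., "Unified Estimation-Guidance Framework Based on Bayesian Decision Theory," arXiv:2602.11373.

[11] Beneš, V. E., "Full 'Bang' to Reduce Predicted Miss Is Optimal," *SIAM J. Control Optim.*, Vol. 14, 1976.

[12] Ikeda, N., and Watanabe, S., "A Comparison Theorem for Solutions of Stochastic Differential Equations and Its Applications," *Osaka J. Math.*, Vol. 14, 1977.

[13] Le Cam, L., and Yang, G. L., *Asymptotics in Statistics*, 2nd ed., Springer, 2000.

[14] Liptser, R. S., and Shiryaev, A. N., *Statistics of Random Processes*, Vols. I–II, 2nd ed., Springer, 2001.

[15] Revuz, D., and Yor, M., *Continuous Martingales and Brownian Motion*, 3rd ed., Springer, 1999.

[16] Borell, C., "Convex Measures on Locally Convex Spaces," *Ark. Mat.*, Vol. 12, 1974.
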